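# The Exact Discretization Complexity of Multi-step Consistency Models under Variance Exploding Forward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model is trained on $K$ noise levels and sampled in $N$ steps. Previous analyses of multi-step sampling compare upper bounds, so they do not decide whether a second step lowers the $K$ that is needed. We determine the exact trade-off for teacher-free consistency training with the variance exploding process and the EDM stepsize of exponent $a$. For targets whose denoising posteriors concentrate at the noise scale, the worst-case discretization complexity for $W_2$ error $\epsilon$ is

$$\widetilde\Theta\Big(\big(\sqrt d/\epsilon\big)^{1+1/S_N}\Big),\qquad S_N=\sum_{i=0}^{N-1}(2-1/a)^i .$$

One step needs $d/\epsilon^2$ levels. For $a>1$, doubly logarithmically many steps reduce this to its square root, which no grid, number of steps or Euler teacher can improve. The upper and lower bounds match for every choice of sampling times, so they also identify the optimal times. The same exponent of $\epsilon$ holds when the posterior condition is replaced by a Lipschitz assumption on the model.

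## 1 Introduction

Consistency models (Song et al., 2023) learn a map from each noise level to the data distribution. They can be distilled from a pre-trained score, or trained directly from data, which is called consistency training. A trained model generates with one evaluation. Its output can also be re-noised and mapped back, and in practice this second step helps noticeably.

The starting point of this work is *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited as [DCA]. That paper asks how many training levels $K$ are needed under the variance exploding process (VESDE) and the EDM stepsize of Karras et al. (2022). It argues that a larger EDM exponent and a second sampling step both reduce $K$. It leaves two problems open: the analysis of consistency training in this setting, and the optimal second sampling time $\tau_2$.

Its evidence for a reduction is that one upper bound is smaller than another. In addition, its Lipschitz assumption cannot hold for an accurate model (Remark 1). The underlying question therefore remains:

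*How much training discretization does each additional sampling step save?*

We answer it for consistency training with the squared loss and the original multi-step sampler.

**Main result (informal).** *Fix $a\ge1$ and $N\ge1$, and use the EDM grid (3). Over the regular targets of scale $R$ in Definition 1, the number of levels that is necessary and sufficient for $W_2$ error $\epsilon$, with the best sampling times, is*

$$K=\widetilde\Theta\Big(\big(R\sqrt d/\epsilon\big)^{1+1/S_N}\Big).$$

*For $N=2$, the best time is $\tau_2\approx RK^{-a/(4a-1)}$.*

For the usual value $a=7$, the exponents for $N=1,2,3,4$ are $2$, $1.35$, $1.16$ and $1.08$. The exponent for $N=1$ does not depend on $a$. Its excess over $1$ then decays like $1/N$ on a uniform grid, and exponentially in $N$ when $a>1$.

Table 1: Dependence of $K$ on the $W_2$ accuracy. The assumptions differ between works.

| Training | Sampling steps | Complexity | Reference |
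|---|---|---|---|
| Distillation, VPSDE | any | $\widetilde O(L/\epsilon^{7})$ | Lyu et al. (2024), as quoted in [DCA] |
| Distillation, VESDE | $1$ | $O(1/\epsilon^{4+3/(2a)})$ | [DCA] |
| | $2$ | $O(1/\epsilon^{4+5/(4a)})$ | [DCA] |
| Teacher-free, VESDE | $1$ | $\widetilde\Theta(1/\epsilon^{2})$ | Corollary 1, Theorem 2 |
| | $2$ | $\widetilde\Theta(1/\epsilon^{(4a-1)/(3a-1)})$ | Corollary 1, Theorem 2 |
| | $N$ | $\widetilde\Theta(1/\epsilon^{1+1/S_N})$ | Corollary 1, Theorem 2 |
| | $O(\log\log(1/\epsilon))$, $a>1$ | $\widetilde\Theta(1/\epsilon)$ | Corollary 1, Proposition 1 |

Our contributions are as follows.

- We bound the $N$-step error for every grid and every sequence of sampling times (Theorem 1).
- On EDM grids, we prove a matching lower bound for every sequence of sampling times (Theorem 2). Hence each additional step strictly lowers the complexity exponent.
- For every bounded target, with no regularity assumption, we bound the error of all steps but the last linearly in the training loss (Theorem 3).

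## 2 Related Work

**Discretization complexity.** Lyu et al. (2024) and [DCA] study distillation with a Lipschitz student. Dou et al. (2024) give statistical rates for a distributional form of the loss. Li et al. (2024) study the same regression recursion as we do. Assuming Lipschitz flow maps, they state a one-step $W_1$ bound $\widetilde O(L^3d^{5/2}/K)$ on a grid designed for the variance preserving process (VPSDE). We do not use that bound. It has no analogue on EDM grids, because the one-dimensional targets of Appendix B have Lipschitz flow maps and one-step $W_1$ error $\widetilde\Omega(K^{-1/2})$.

**Multi-step sampling.** Lyu et al. (2024) introduce a Wasserstein recursion across sampling steps, and Spagnoletti et al. (2026) extend it to general schedules. Chen et al. (2025) use a KL recursion that needs no Lipschitz assumption. These works give upper bounds in terms of the size of the model error. We use the further fact that the error of consistency training is conditionally centered. On the negative side, Sabour et al. (2025) show on a Gaussian target that many steps can hurt an imperfect model.

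**Borrowed ideas.** Chen and Niles-Weed (2022) show that matching moments accelerates the decay of Gaussian-smoothed Wasserstein distances. Lemma 3 is a non-asymptotic first-moment version of this. Lemma 1 is modeled on Lipschitz estimates for heat flow maps (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023). The balancing of times in Lemma 4 resembles the grid design for batched bandits (Perchet et al., 2016).

## 3 The Setting of Diffusion and Consistency Models

### 3.1 The Diffusion Models

Let $X\sim q$ on $\mathbb R^d$ and let $Z\sim\mathcal N(0,I_d)$ be independent. The VESDE marginal $q_t$ is the law of $X_t=X+tZ$. The posterior of $X$ given $X_t=y$ is

$$\pi_t(dx\mid y)\propto e^{-|x-y|^2/(2t^2)}q(dx),$$

and its mean is $m_t(y)=y+t^2\nabla\log q_t(y)$.

Fix a grid $0=t_0<t_1<\dots<t_K=T$, and put $h_k=t_k-t_{k-1}$ and $\beta_k=h_k/t_k$. The Euler step of the probability flow ODE is $y\mapsto y+\beta_k(m_{t_k}(y)-y)$. We use no early stopping.

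### 3.2 The Consistency Models

**The training phase.** A model is a family of maps $f_k:\mathbb R^d\to\mathbb R^d$ with $f_0=\mathrm{id}$. Consistency training minimizes

$$\mathcal L_k=\mathbb E\,|f_k(X+t_kZ)-f_{k-1}(X+t_{k-1}Z)|^2$$

over $f_k$, with the gradient through $f_{k-1}$ stopped. The *exact solution* is therefore

$$f_k=A_kf_{k-1},\qquad A_ku(y)=\int u\big(y+\beta_k(x-y)\big)\,\pi_{t_k}(dx\mid y).\tag{1}$$

**The sampling phase.** Write $f_\tau=f_k$ when $\tau=t_k$. A *schedule* is a sequence of grid points $T=\tau_1\ge\dots\ge\tau_N>0$, and we set $\tau_{N+1}=0$. The sampler of Song et al. (2023) is

$$\hat X_0=0,\qquad \hat X_j=f_{\tau_j}(\hat X_{j-1}+\tau_jZ_j),\tag{2}$$

with independent standard Gaussians $Z_j$. Let $p_j$ be the law of $\hat X_j$.

**The stepsize.** Let $R$ be the scale of the data. An *EDM grid* of exponent $a\ge1$ and resolution $n$ satisfies $T\ge Rn$, $K\le n^2$ and

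$$t_k=R(k/n)^a\quad(k\le n),\qquad \frac R{t_{k-1}}-\frac R{t_k}\le\frac an\quad(k>n).\tag{3}$$

One may continue the power law above $R$, which gives $K=n(T/R)^{1/a}$. It is cheaper to take $t_{n+i}=Rn/(n-i)$, which gives $K=2n-1$. Our error bounds hold for both choices, and the complexities stated for $K$ refer to the second.

**Notation.** We write $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$, and $\|\cdot\|_p$ for $L^p$ norms. Let

$$\rho(t)=\min\{1,R/t\},\qquad \bar t=\min\{1,t/R\},\qquad g=2-1/a,\qquad S_j=\sum_{i=0}^{j-1}g^i .$$

The *blur profile* of a grid and the *error functional* of a schedule are

$$V(t_k)=\sum_{i\le k}\big(h_i\,\rho(t_{i-1})\rho(t_i)\big)^2,\qquad 
\mathcal E(V)=\sum_{j=1}^N\min\Big\{\frac{V(\tau_j)}{\tau_{j+1}},\sqrt{V(\tau_j)}\Big\}.$$

The last term of $\mathcal E(V)$ is $\sqrt{V(\tau_N)}$. Tildes hide logarithmic factors.

## 4 Discretization Complexity of Consistency Training

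**Assumption 1.** $\|X\|_4\le2R\sqrt d$.

This holds, for example, if $q$ is supported on a set of diameter $R$ that contains $0$.

**Assumption 2.** Each $f_k$ is $L\rho(t_k)$-Lipschitz, where $L\ge1$.

**Assumption 3.** $\sum_{k=1}^K\|f_k-A_kf_{k-1}\|_{L^2(q_{t_k})}\le\epsilon_{\rm cm}$.

**Remark 1.** The use of a time-dependent Lipschitz constant comes from [DCA], which takes it to be $R^2/t^2$. That is a bound for the posterior mean $m_t$, and it is too small for a consistency function. By the Gaussian Poincaré inequality, it forces the one-step output to have variance at most $R^4/T^2$ in every direction. The output then collapses to a point as $T\to\infty$. The decay $R/t$ in Assumption 2 is the fastest that avoids this.

For the following targets, Assumption 2 can be proved. Call a law $\mu$ *$s^2$-concentrated* if $\int e^{\theta(u-\int u\,d\mu)}d\mu\le e^{\theta^2s^2/2}$ for all 1-Lipschitz $u$ and all real $\theta$.

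**Definition 1.** A target is *regular*, written $q\in\mathcal Q(R,B)$, if it satisfies Assumption 1 and the following condition. There is a nondecreasing $\omega:(0,R]\to[0,B]$ with $\int_0^R\omega(t)\,dt/t\le B$ such that, for every $y$, the posterior $\pi_t(\cdot\mid y)$ is

- $(1+\omega(t))t^2$-concentrated when $t\le R$;
- $(1+B)R^2$-concentrated when $t>R$.

**Example 1.** The Gaussian $\gamma_R$ is regular with $B=0$. So is every log-concave law on a set of diameter $R$ containing $0$, by the Bakry–Émery criterion and Hoeffding's lemma.

Multimodal targets are also allowed. Let $\mu$ be any law on such a set, and let $q=\mu*\gamma_\delta$ with $\delta\le R/2$. Each posterior is the convolution of a Gaussian of variance at most $\min\{t,\delta\}^2$ with a law of diameter at most $Rt^2/(t^2+\delta^2)$. Hence $q$ is regular with $B=(R/\delta)^2\log(eR/\delta)$.

**Lemma 1.** *If $q\in\mathcal Q(R,B)$, the exact solution on an EDM grid satisfies Assumptions 2 and 3 with $L=e^{4B+1}$ and $\epsilon_{\rm cm}=0$.*

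**Theorem 1.** *Suppose Assumptions 1–3 hold. For every grid and every schedule,*

$$W_2(p_N,q)\le CL^{N+1}\Big(\frac{\sqrt dR^2}{T}+N\epsilon_{\rm cm}+\mathcal E(dV)\Big),$$

*where $C$ is absolute. If $q\in\mathcal Q(R,B)$, then $\mathcal E(dV)$ can be replaced by $(1+B)\sqrt d\,\mathcal E(V)$.*

### 4.1 The Exact Benefit of Multi-step Sampling

For $1\le m\le n$, define the *balanced schedule* by rounding the following times up to the grid:

$$\tau_j=R\,m^{-S_{j-1}/(1+S_N)},\qquad 2\le j\le N.\tag{4}$$

**Corollary 1.** *Use an EDM grid and suppose Assumptions 1–3 hold with $\epsilon_{\rm cm}\le c\,\epsilon/(NL^{N+1})$, for a small absolute $c$. Then $W_2(p_N,q)\le\epsilon$ in each of the following cases.*

1. *$\epsilon\le R$, $m=n/d$, and $n\ge C_{a,N,L}\;d\,(R/\epsilon)^{1+1/S_N}$.*
2. *$q\in\mathcal Q(R,B)$, $m=n$, and $n\ge C_{a,N,L,B}\,(R\sqrt d/\epsilon)^{1+1/S_N}$.*
3. *$q\in\mathcal Q(R,B)$, $a>1$, $m=n\ge3$, $N=1+\lceil\log_g\log n\rceil$, and $n/(\log n)^{C'}\ge C'R\sqrt d/\epsilon$, where $C'=C'_{a,L,B}$.*

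The next theorem shows that $\mathcal E(V)$ is the true worst-case error.

**Theorem 2.** *Fix $a\ge1$ and $N\ge1$. There are $c,n_0>0$, depending only on $a$ and $N$, with the following property. For every $d$, every EDM grid with $n\ge n_0$ and every $N$-step schedule, some $q\in\mathcal Q(R,5)$ makes the exact solution satisfy*

$$W_2(p_N,q)\ \ge\ \frac{c\sqrt d\,\mathcal E(V)}{\log^3n}\ \ge\ \frac{cR\sqrt d}{\log^3n}\;n^{-S_N/(1+S_N)} .$$

*If $d\ge2\log_2n$, a single $q$ works for all schedules, at the price of a further factor $\sqrt{\log n}$ in the denominator.*

Thus case 2 of Corollary 1 is sharp in both $d$ and $\epsilon$, and case 1 is sharp in $\epsilon$. By the last statement, tuning the sampling times to the target does not change the exponent.

**The optimal $\tau_2$.** For $N=2$, Theorems 1 and 2 give the worst-case error of the exact solution as

$$\widetilde\Theta\Big(R\sqrt d\,\Big[\min\Big\{\frac{R}{n\tau_2},\frac1{\sqrt n}\Big\}+\frac{\bar\tau_2^{\,1-1/(2a)}}{\sqrt n}\Big]\Big).$$

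The first term is the error of step one that survives re-noising. The second is the new error of step two. They balance at $\tau_2\approx Rn^{-a/(4a-1)}$. A time $\tau_2\ge R$, such as the choice $T/2$ used for distillation in [DCA], leaves the one-step exponent unchanged.

The limiting exponent $1$ cannot be improved by any grid.

**Proposition 1.** *Let $q=\gamma_R$. For every grid, every $N$ and every schedule, the exact solution has $W_2(p_N,q)\ge R\sqrt d/(2K+2)$. The same holds for exact distillation of the Euler teacher with the true score.*

### 4.2 A Guarantee for All Bounded Targets

The mechanism behind Theorem 1 does not need regularity. For the exact solution, let $\Lambda(t_k)=\sum_{i\le k}\mathcal L_i$ be the cumulative training loss.

**Theorem 3.** *Let $q$ be any law on a set of diameter $R$ containing $0$. For every grid and schedule, the exact solution satisfies*

$$W_1(p_N,q)\le\frac{R^2}T+R\sum_{j<N}\frac{\Lambda(\tau_j)}{\tau_{j+1}^2}+\sqrt{\Lambda(\tau_N)} .$$

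For example, suppose $\Lambda(t)\le\eta^2\min\{t,R\}^2$ for $t\ge\eta R$, with $\eta$ small. Apart from $R^2/T$, the one-step bound is $R\eta$. Halving the sampling time from $R$ down to $\eta R$ gives $O(R\eta^2\log(1/\eta))$. No dimension or Lipschitz constant appears.

### 4.3 Proof Sketch and Technique Novelty

**The upper bound.** The operator $A_k$ is the transition operator of a Markov chain whose marginals are exactly $q_{t_k}$, on any grid. The exact solution is the conditional mean of the endpoint of this chain. An exact sample therefore equals the model output plus a centered error of variance about $V$ per coordinate. Such an error costs $\sqrt V$ in $W_2$. After Gaussian noise of size $\tau$ is added, it costs only $V/\tau$. The next step starts at a lower noise level, where its own blur is smaller.

**The lower bound.** Choose the largest term of $\mathcal E(V)$, say term $j$. Perturb a Gaussian density by an oscillation whose wavelength $\lambda$ is slightly above $\max\{\tau_{j+1},\sqrt{V(\tau_j)}\}$. The earlier steps are too noisy to affect this oscillation. Step $j$ damps it by a fraction of order $V(\tau_j)/\lambda^2$. The later steps add too little noise to restore it.

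## 5 Conclusion

For consistency training on regular targets, $N$ sampling steps give the complexity exponent $1+1/S_N$. The second step gives the largest saving. For $a>1$, doubly logarithmically many steps reach the limit that applies to an Euler teacher.

**Future work and limitation.** Our analysis concerns the squared loss and treats the regression error as given. The constants in Theorem 1 are exponential in $N$, and through Lemma 1 also in $B$. For an arbitrary bounded target, Theorem 3 gives a rate in $K$ only after the training loss is bounded. The lower bound is a worst-case statement, and its target depends on $n$. For finite $N$ it is proved only for EDM grids. We do not know whether another grid can beat the exponent $1+1/(2^N-1)$ that is approached as $a\to\infty$.

# Appendix

## A The Analysis of the Upper Bounds

Lemmas 1 and 4 are proved in Appendix C, which also lists the standard inequalities that we use.

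Fix a level $k$ and draw $Y_k\sim q_{t_k}$. For $i=k,\dots,1$, draw a fresh $U_i\sim\pi_{t_i}(\cdot\mid Y_i)$ and set

$$Y_{i-1}=Y_i+\beta_i(U_i-Y_i).\tag{5}$$

By induction, $(U_i,Y_i,Y_{i-1})$ has the law of $(X,X_{t_i},X_{t_{i-1}})$. In particular, $Y_0\sim q$. The variables

$$D_i=f_{i-1}(Y_{i-1})-A_if_{i-1}(Y_i)$$

are martingale differences along the chain. With $\xi=\sum_{i\le k}D_i$, telescoping gives

$$Y_0=f_k(Y_k)+\xi+\sum_{i\le k}(A_if_{i-1}-f_i)(Y_i),\qquad \mathbb E[\xi\mid Y_k]=0.\tag{6}$$

The last sum has $L^2$ norm at most $\epsilon_{\rm cm}$. For the exact solution it vanishes, and $\mathbb E|\xi|^2=\Lambda(t_k)$ by orthogonality.

**Lemma 2.** *Under Assumptions 1 and 2, $\|\xi\|_4^2\le CL^2dV(t_k)$. If $q\in\mathcal Q(R,B)$, then also*

$$\mathbb E[e^{\langle v,\xi\rangle}\mid Y_k]\le e^{r^2|v|^2/2}\quad\text{for all }v,\qquad r^2=(1+B)L^2V(t_k).$$

**Proof.** Given the past, $D_i$ is a centered $L\rho(t_{i-1})\beta_i$-Lipschitz function of $U_i$. Let $U_i'$ be a conditionally independent copy of $U_i$. Then

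$$\|U_i-U_i'\|_4\le2\min\{\|X\|_4,\,t_i\|Z\|_4\}\le4\sqrt d\,t_i\rho(t_i).$$

Jensen's inequality gives $\|D_i\|_4\le4L\sqrt d\,h_i\rho(t_{i-1})\rho(t_i)$, and Burkholder's inequality gives the first claim.

For regular $q$, the posterior is $(1+B)t_i^2\rho(t_i)^2$-concentrated. Apply this to $\langle v,D_i\rangle$ and use the tower property to get the second claim. ∎

**Lemma 3.** *Let $\xi$ be a centered random vector with law $\mu$, and let $\sigma>0$. Then*

$$W_2(\mu*\gamma_\sigma,\gamma_\sigma)\le C\min\{\|\xi\|_4^2/\sigma,\ \|\xi\|_2\}.$$

*If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{r^2|v|^2/2}$ for all $v$, the same distance is at most $\sqrt{2d}\min\{r^2/\sigma,r\}$.*

**Proof.** The obvious coupling gives the bound $\|\xi\|_2$. Let $\xi'$ be an independent copy of $\xi$. A Gaussian integral shows that $1+\chi^2(\mu*\gamma_\sigma\,\|\,\gamma_\sigma)=\mathbb Ee^{\langle\xi,\xi'\rangle/\sigma^2}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, Talagrand's inequality yields

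$$W_2^2(\mu*\gamma_\sigma,\gamma_\sigma)\le2\sigma^2\log\mathbb Ee^{\langle\xi,\xi'\rangle/\sigma^2}.\tag{7}$$

For the first claim, let $\xi^\circ$ be the centered version of $\xi\mathbf 1_{|\xi|\le\sigma}$. Then

$$\|\xi-\xi^\circ\|_2\le\|\xi\|_4^2/\sigma,\qquad |\xi^\circ|\le2\sigma,\qquad \|\xi^\circ\|_2\le\|\xi\|_2 .$$

Apply (7) to $\xi^\circ$ and use $e^x\le1+x+Cx^2$ for $|x|\le4$. The linear term has mean zero, so the right side of (7) is at most $C\|\xi\|_2^4/\sigma^2$. The triangle inequality gives the claim.

For the second claim, suppose first that $r^4\le\sigma^4/2$. With $Z$ independent of $\xi$,

$$\mathbb Ee^{\langle\xi,\xi'\rangle/\sigma^2}\le\mathbb Ee^{r^2|\xi|^2/(2\sigma^4)}=\mathbb Ee^{r\langle Z,\xi\rangle/\sigma^2}\le\mathbb Ee^{r^4|Z|^2/(2\sigma^4)}=\Big(1-\frac{r^4}{\sigma^4}\Big)^{-d/2}.$$

So (7) gives $\sqrt{2d}\,r^2/\sigma$. The bound $\|\xi\|_2\le\sqrt d\,r$ covers the remaining case and the second term of the minimum. ∎

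**Proof of Theorem 1.** Let $w_j=W_2(p_j*\gamma_{\tau_{j+1}},q_{\tau_{j+1}})$. Then $w_0\le\|X\|_2\le2R\sqrt d$ and $w_N=W_2(p_N,q)$. Convolution does not increase $W_2$, so Assumption 2 gives

$$w_j\le L\rho(\tau_j)\,w_{j-1}+W_2\big((f_{\tau_j}\sharp q_{\tau_j})*\gamma_{\tau_{j+1}},\ q*\gamma_{\tau_{j+1}}\big).$$

To bound the last term, use (6) at $t_k=\tau_j$. Dropping the last sum in (6) costs $\epsilon_{\rm cm}$. Next apply Lemma 3 conditionally on $Y_k$, and average using the convexity of $W_2^2$. For $j=N$, use the bound $\|\xi\|_2$ directly. By Lemma 2, the last term is at most

$$\epsilon_{\rm cm}+CL^2\min\Big\{\frac{dV(\tau_j)}{\tau_{j+1}},\sqrt{dV(\tau_j)}\Big\}.$$

For regular $q$, the minimum can be replaced by $(1+B)\sqrt d\min\{V(\tau_j)/\tau_{j+1},\sqrt{V(\tau_j)}\}$. Unroll the recursion and use $\rho(\tau_1)\le R/T$. ∎

**Lemma 4.** *On an EDM grid, every grid point $t$ satisfies*

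$$R^2\bar t^{\,g}/n\le V(t)\le2aR^2\bar t^{\,g}/n.\tag{8}$$

*The balanced schedule has $\mathcal E(nV/m)\le C_aNR\,m^{-S_N/(1+S_N)}$. For every schedule, some term of $\mathcal E(V)$ is at least $Rn^{-S_N/(1+S_N)}$.*

**Proof of Corollary 1.** Insert Lemma 4 into Theorem 1. The term $\sqrt dR^2/T\le\sqrt dR/n$ is dominated by the resulting discretization bound. This proves cases 1 and 2. In case 3 we have $S_N\ge\log n$, so $n^{-S_N/(1+S_N)}\le e/n$. Moreover, $NL^{N+1}$ is polylogarithmic in $n$. ∎

**A telescoping identity.** Consider the exact solution. For a test function $u$, define

$$G_\tau u(x)=\mathbb Eu(x+\tau Z),\qquad P_iu=G_{\tau_i}(u\circ f_{\tau_i}),\qquad \Delta_i(u)=\mathbb E_qP_iu-\mathbb E_qu .$$

Given $\psi$, let $\psi_i=P_{i+1}\cdots P_N\psi$, so that $\psi_N=\psi$. Since $\mathbb E_{p_N}\psi=\psi_0(0)$,

$$\mathbb E_{p_N}\psi-\mathbb E_q\psi=\psi_0(0)-\mathbb E_q\psi_0+\sum_{i=1}^N\Delta_i(\psi_i).\tag{9}$$

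By (6) at $t_k=\tau_i$, we have $\Delta_i(u)=\mathbb E[u(F)-u(F+\xi)]$, where $F=f_k(Y_k)$. Because $\xi$ is conditionally centered,

$$|\Delta_i(u)|\le\min\Big\{\mathrm{Lip}(u)\sqrt{\Lambda(\tau_i)},\ \tfrac12\sup\|\nabla^2u\|_{\rm op}\,\Lambda(\tau_i)\Big\}.\tag{10}$$

Gaussian integration by parts also gives

$$|\nabla G_\tau u|\le\min\{\mathrm{Lip}(u),\|u\|_\infty/\tau\},\qquad \|\nabla^2G_\tau u\|_{\rm op}\le\tau^{-1}\min\{\mathrm{Lip}(u),\|u\|_\infty/\tau\}.\tag{11}$$

**Proof of Theorem 3.** For $k\ge1$, the map $f_k$ takes values in the closed convex hull of the support of $q$. It therefore suffices to test against 1-Lipschitz functions $\psi$ with $\|\psi\|_\infty\le R$.

For $i<N$, the function $\psi_i$ is $G_{\tau_{i+1}}$ applied to a function bounded by $R$. By (10) and (11), the initial term of (9) is at most $R^2/T$, and term $i<N$ is at most $R\Lambda(\tau_i)/\tau_{i+1}^2$. Term $N$ is at most $\sqrt{\Lambda(\tau_N)}$. ∎

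## B The Analysis of the Lower Bounds

### B.1 Proof of Theorem 2

By scaling, take $R=1$. We work in dimension one until Step 6. Constants depend only on $a$ and $N$, and $n$ is large. The second inequality of the theorem follows from Lemma 4.

**Step 1: the scales.** Let $V_i=V(\tau_i)$ and $E_i=\min\{V_i/\tau_{i+1},\sqrt{V_i}\}$. Choose $j$ that maximizes $E_j$, and write $E=E_j$. Then $E\ge\mathcal E(V)/N$. Lemma 4 gives $E\ge n^{\kappa-1}$, where $\kappa=1/(1+S_N)$. Put

$$\alpha=\frac1{\log n},\qquad M=\log^2n,\qquad \sigma=\frac{V_j}{E}=\max\{\tau_{j+1},\sqrt{V_j}\}.$$

Let $\lambda$ be the power of two in $[M\sigma,2M\sigma)$. Let $t_*$ be the smallest grid point that is at least $\lambda\log n$.

By (8) and $g\ge1$, we have $\sigma\le2a\bar\tau_jn^{-\kappa}$. Also $\lambda\ge\sqrt{V_j}\ge\max\{t_1,E\}$. Consecutive positive grid points in $(0,1]$ have ratio at most $2^a$, so $t_*\le2^a\lambda\log n$. Using (8) again, for large $n$,

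$$\frac1n\le\lambda\le t_*\le\frac{\bar\tau_j}{M^2},\qquad V(t_*)\le\frac{V_j}{M^2},\qquad \frac1n\le\frac E{M^2},\qquad \frac{E}{2M}\le\frac{V_j}\lambda\le\frac EM.\tag{12}$$

**Step 2: the target.** Let $\phi_v$ be the density of $\mathcal N(0,v)$, and take

$$q(x)=\phi_1(x)\big(1+\alpha\sin(x/\lambda)\big).$$

The perturbation is odd, so $q$ is a density with Gaussian even moments. With $s_t^2=t^2/(1+t^2)$,

$$q_t(y)=\phi_{1+t^2}(y)\Big(1+\alpha e^{-s_t^2/(2\lambda^2)}\sin\frac{y}{\lambda(1+t^2)}\Big).\tag{13}$$

The posterior is a Gaussian of variance $s_t^2$, reweighted by $1+\alpha\sin(x/\lambda)$. By Holley–Stroock, its log-Sobolev constant is at most $(1+4\alpha)s_t^2$. The second derivative of its negative log-density is within $2\alpha/\lambda^2$ of $t^{-2}+1$. For $t\le\lambda$, Bakry–Émery therefore gives the constant $t^2(1+4\alpha t^2/\lambda^2)$.

Hence $q\in\mathcal Q(1,5)$, with $\omega(t)=4\alpha\min\{1,n^2t^2\}$. Lemmas 1 and 2 apply with absolute constants. In particular, (10) and (11) give

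$$|\Delta_i(u)|\le CV_i\|u''\|_\infty,\qquad |\Delta_i(G_{\tau_{i+1}}u)|\le CE\min\Big\{\mathrm{Lip}(u),\frac{\|u\|_\infty}{\tau_{i+1}}\Big\}.\tag{14}$$

Fix a smooth nonzero $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$. Our test function is

$$\psi(x)=\lambda\chi(x)\sin(x/\lambda).$$

It satisfies $\|\psi^{(r)}\|_\infty\le C\lambda^{1-r}$ for $0\le r\le4$.

**Step 3: the maps at low noise.** Let $U\sim\pi_{t_k}(\cdot\mid y)$ and $Y'=y+\beta_k(U-y)$. Differentiating (1) gives

$$f_k'(y)=(1-\beta_k)\,\mathbb Ef_{k-1}'(Y')+t_k^{-2}\,\mathrm{Cov}\big(f_{k-1}(Y'),U\big).$$

If $b\le f_{k-1}'\le b'$, the covariance lies between $b\beta_k\mathrm{Var}(U)$ and $b'\beta_k\mathrm{Var}(U)$. In particular, every $f_k$ is nondecreasing.

Now let $\tau\le\lambda/M$ be a grid point. For $t\le\tau$, the curvature bounds of Step 2 give $\mathrm{Var}(U)=t^2(1+O(t^2/\lambda^2))$. Since $\sum_{t_k\le\tau}h_kt_k\le\tau^2$, we obtain

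$$|f_\tau'-1|\le C\tau^2/\lambda^2 .$$

By (13), $|m_t(y)-y|\le t^2w(y)$, where $w(y)=|y|+1/\lambda$. For $t_k\le\tau$, it follows that

$$|\mathbb EY'-y|\le h_kt_kw(y),\qquad \mathbb Ew(Y')\le(1+3h_k)w(y).$$

Thus $b_k=\sup_y|f_k(y)-y|/w(y)$ satisfies $b_k\le(1+3h_k)b_{k-1}+h_kt_k$. This yields $|f_\tau(y)-y|\le C\tau^2w(y)$.

Consequently, $\psi\circ f_\tau-\psi$ vanishes outside $[-2,2]$. Inside that interval, its derivative is at most $C|f_\tau'-1|+C|f_\tau(y)-y|/\lambda$ in absolute value. Therefore

$$\mathrm{Lip}(\psi\circ f_\tau-\psi)\le C/M^2,\qquad \mathrm{Lip}(G_\tau\psi-\psi)\le\tau^2\|\psi'''\|_\infty\le C/M^2.\tag{15}$$

**Step 4: only step $j$ matters.** We bound the terms of (9).

All $\psi_i$ are bounded by $\lambda$. By (11), the initial term is at most $C\lambda/T\le CE/M^2$. By (12) and (14), each term with $i<j$ is at most $CE\lambda/\tau_j\le CE/M^2$.

For $i\ge j$, write $\psi_i=G_{\tau_{i+1}}(\psi+u_i)$. Here $u_N=0$, and for $i>j$,

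$$u_{i-1}=\big(G_{\tau_{i+1}}\psi-\psi+G_{\tau_{i+1}}u_i\big)\circ f_{\tau_i}+\big(\psi\circ f_{\tau_i}-\psi\big).$$

Since $\tau_i\le\lambda/M$ for $i>j$, (15) and backward induction give $\mathrm{Lip}(u_i)\le C/M^2$ for all $i\ge j$. By (14), $u_i$ contributes at most $CE/M^2$ to $\Delta_i(\psi_i)$. The remaining parts satisfy

$$|\Delta_i(G_{\tau_{i+1}}\psi)|\le\frac{CV(t_*)}\lambda\quad(i>j),\qquad |\Delta_j(G_{\tau_{j+1}}\psi-\psi)|\le\frac{CV_j\tau_{j+1}^2}{\lambda^3}.$$

Both are at most $CE/M^2$. Hence

$$\mathbb E_{p_N}\psi-\mathbb E_q\psi=\Delta_j(\psi)+O(E/M^2).\tag{16}$$

**Step 5: step $j$ damps the oscillation.** Run the chain (5) from $Y\sim q_{\tau_j}$. Let $Y_*$ be its state at time $t_*$, and put

$$F=\mathbb E[Y_0\mid Y],\qquad H=\mathrm{Var}(Y_0\mid Y).$$

Lemma 2 gives $H\le CV_j$ and $\mathbb E|Y_0-F|^3\le CV_j^{3/2}$. Note that $V_j^{3/2}/\lambda^2\le V_j/(M\lambda)\le E/M^2$. Taylor's formula gives

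$$-\Delta_j(\psi)=\tfrac12\,\mathbb E[\psi''(F)H]+O(E/M^2).\tag{17}$$

We estimate $H$ by treating the chain above and below $t_*$ separately.

*Above $t_*$.* For $t\ge t_*$ we have $s_t^2\ge\frac12\lambda^2\log^2n$. The posterior variance equals $t^2m_t'(y)$. By (13), the posterior mean and variance are therefore $y/(1+t^2)$ and $s_t^2$, up to uniform errors $O(n^{-20})$. Thus

$$Y_{k-1}=c_kY_k+\beta_k\big(U_k-m_{t_k}(Y_k)\big)+O(n^{-20}),\qquad c_k=\frac{1+t_kt_{k-1}}{1+t_k^2}\in(0,1].\tag{18}$$

Let $\bar Y=\mathbb E[Y_*\mid Y]$ and $\zeta=Y_*-\bar Y$. Unrolling at most $n^2$ steps gives $\mathrm{Var}(\zeta\mid Y)=v+O(n^{-10})$, where $v$ is the deterministic number

$$v=\sum_{t_*<t_k\le\tau_j}\frac{h_k^2}{1+t_k^2}\prod_{t_*<t_i<t_k}c_i^2 .$$

The error $O(n^{-10})$ is negligible because $V_j\ge n^{-2}$.

Since $c_i^2\le(1+t_{i-1}^2)/(1+t_i^2)$, the product is at most $2\rho(t_{k-1})^2$. So $v\le2V_j$, and posterior concentration gives $\mathbb E[\zeta^4\mid Y]\le CV_j^2$. Since $c_i\ge1-h_i/2$, the product is at least $1/4$ when $t_k\le1$. By (8) and (12),

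$$v\ge\tfrac18\big(V(\bar\tau_j)-V(t_*)\big)\ge cV_j .$$

*Below $t_*$.* Let $Q$ be the increasing map that pushes $q_{t_*}$ to $q$. Both $Q$ and $f_{t_*}$ are nondecreasing, so $(f_{t_*}(Y_*),Q(Y_*))$ is an optimal coupling of its marginals. The pair $(f_{t_*}(Y_*),Y_0)$ has the same marginals. Hence

$$\|Y_0-Q(Y_*)\|_2\le2\|Y_0-f_{t_*}(Y_*)\|_2\le C\sqrt{V(t_*)}\le C\sqrt{V_j}/M.\tag{19}$$

The distribution functions of $q$ and $q_{t_*}$ are uniformly within $O(t_*)$ of the standard normal one. For $|y|\le3$, we thus have $Q(y)=y+O(t_*)$ and

$$Q'(y)=\frac{q_{t_*}(y)}{q(Q(y))}=\frac{1+O(t_*)}{1+\alpha\sin(Q(y)/\lambda)},\qquad |Q''(y)|\le\frac C\lambda.\tag{20}$$

Comparing Gaussian tails gives $|Q(y)|\le C(1+|y|)$ everywhere. It follows that

$$|Q(y+z)-Q(y)-Q'(y)z|\le Cz^2/\lambda\qquad\text{for }|y|\le2\text{ and all }z .$$

*Combining the two ranges.* On the event $\Omega=\{|\bar Y|\le2\}$, write $Y_0=Q(\bar Y)+Q'(\bar Y)\zeta+\mathcal R$. By (19) and the last display,

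$$\|\mathcal R\mathbf 1_\Omega\|_2\le C\sqrt{V_j}/M+CV_j/\lambda\le C\sqrt{V_j}/M .$$

On $\Omega$, the conditional standard deviations of $Y_0$ and $Q'(\bar Y)\zeta$ are at most $C\sqrt{V_j}$. They differ by at most $\mathbb E[\mathcal R^2\mid Y]^{1/2}$. Therefore

$$\mathbb E\big[\,|H-vQ'(\bar Y)^2|\,\mathbf 1_\Omega\big]\le CV_j/M.\tag{21}$$

The functions $\psi''$, $\psi''\circ Q$ and $\Gamma=(\psi''\circ Q)\,Q'^2$ are supported in $[-2,2]$ and are $C\lambda^{-2}$-Lipschitz. Compare $F$ successively with $Y_0$, $Q(Y_*)$ and $Q(\bar Y)$. This gives

$$\mathbb E|\psi''(F)-\psi''(Q(\bar Y))|\le C\sqrt{V_j}/\lambda^2 .$$

The same bound holds for $\mathbb E|\Gamma(\bar Y)-\Gamma(Y_*)|$. Together with (21), these estimates give

$$\mathbb E[\psi''(F)H]=v\,\mathbb E\Gamma(Y_*)+O(E/M^2).\tag{22}$$

Finally, $Q(Y_*)\sim q$ and $\psi''=-\lamb^{-1}\chi\sin(x/\lambda)+O(1)$. By (20),

$$\lambda\,\mathbb E\Gamma(Y_*)=\int\chi(x)\phi_1(x)\,\frac{-\sin(x/\lambda)}{1+\alpha\sin(x/\lambda)}\,dx+O(t_*).$$

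The fraction is at least $-\sin(x/\lambda)+\frac\alpha2\sin^2(x/\lambda)$. Integrating its oscillatory terms by parts gives

$$\lambda\,\mathbb E\Gamma(Y_*)\ge\frac\alpha4\int\chi\phi_1-Ct_*\ge c\alpha .$$

Combining this with (12), (16), (17) and (22),

$$\mathbb E_q\psi-\mathbb E_{p_N}\psi\ \ge\ \frac{c\alpha E}M-\frac{CE}{M^2}\ \ge\ \frac{c'E}{\log^3n}.$$

Since $\psi$ is $C$-Lipschitz, $W_2(p_N,q)\ge W_1(p_N,q)\ge c\,\mathcal E(V)/\log^3n$.

**Step 6: higher dimensions.** Take the target $q^{\otimes d}$. Its fourth moment is Gaussian and log-Sobolev inequalities tensorize, so it belongs to $\mathcal Q(1,5)$. Its posteriors are products, so (1) and (2) act coordinatewise. The first claim follows because $W_2^2$ is additive over products.

The wavelength $\lambda$ is one of at most $2\log_2n$ powers of two in $[1/n,1]$, and the same $\omega$ works for all of them. If $d\ge2\log_2n$, assign at least $d/(4\log_2n)$ coordinates to each wavelength. The resulting product is hard for every schedule. ∎

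### B.2 Proof of Proposition 1

Take $R=1$. The posterior mean is linear, so both training methods give $f_k(y)=c_1\cdots c_ky$, with $c_k$ as in (18). Let $\theta_k=\arctan t_k$. Then $c_1\cdots c_k=\mu_k\cos\theta_k$, where

$$\mu_k^2=\prod_{i\le k}\cos^2(\theta_i-\theta_{i-1})\le e^{-\theta_k^2/K}\le\frac K{K+\sin^2\theta_k}.$$

Here we used $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$ and Cauchy–Schwarz.

A sampling step at level $k$ maps $\mathcal N(0,vI_d)$ to $\mathcal N(0,v'I_d)$, where $v'=\mu_k^2(v\cos^2\theta_k+\sin^2\theta_k)$. This preserves the inequality $v\le K/(K+1)$, which holds initially because $v=0$. Hence

$$W_2(p_N,q)=\sqrt d\,(1-\sqrt v)\ge\frac{\sqrt d}{2K+2}.\qquad∎$$

## C Auxiliary Lemmas

**Standard inequalities.** See Bakry et al. (2014) for the first three items.

- *Talagrand.* $W_2^2(\mu,\gamma_\sigma)\le2\sigma^2\,\mathrm{KL}(\mu\,\|\,\gamma_\sigma)$.
- *Log-Sobolev inequalities.* The constant is $s^2$ if $\mathrm{Ent}_\mu(u^2)\le2s^2\int|\nabla u|^2d\mu$. This property tensorizes and implies $s^2$-concentration. It holds for a density $e^{-W}$ with $\nabla^2W\succeq s^{-2}I$ (Bakry–Émery). Reweighting by a function with values in $[b,b']$ multiplies the constant by at most $b'/b$ (Holley–Stroock).
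- *Brascamp–Lieb and Cramér–Rao.* If $0<b\le W''\le b'$ on $\mathbb R$, the density $e^{-W}$ has variance in $[1/b',1/b]$.
- *Burkholder.* Martingale differences in Euclidean space satisfy $\|\sum_iD_i\|_4^2\le C\sum_i\|D_i\|_4^2$, with $C$ absolute.

**Proof of Lemma 1.** Suppose all posteriors at time $t_k$ are $s^2$-concentrated. Then every 1-Lipschitz function has posterior variance at most $s^2$. For a scalar Lipschitz function $u$ and a unit vector $v$,

$$\Big|\partial_v\int u\,d\pi_{t_k}(\cdot\mid y)\Big|=\frac{|\mathrm{Cov}(u(U),\langle v,U\rangle)|}{t_k^2}\le\frac{s^2}{t_k^2}\,\mathrm{Lip}(u).$$

In (1), the point $y$ enters through the argument of $f_{k-1}$ and through the posterior. Treating each scalar projection of $f_{k-1}$ in this way gives

$$\mathrm{Lip}(f_k)\le\big(1-\beta_k+\beta_ks^2/t_k^2\big)\,\mathrm{Lip}(f_{k-1}).$$

For $k\le n$, the factor is $1+\beta_k\omega(t_k)$. For $k<n$, we have $\beta_k\le a/k\le2\log(t_{k+1}/t_k)$. Since $\omega$ is nondecreasing,

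$$\sum_{k\le n}\beta_k\omega(t_k)\le2\int_0^R\omega(t)\frac{dt}t+B\le3B .$$

For $k>n$, the factor is at most

$$\frac{t_{k-1}}{t_k}\Big(1+(1+B)\Big(\frac R{t_{k-1}}-\frac R{t_k}\Big)\Big).$$

The product of these factors up to level $k$ is at most $e^{1+B}R/t_k$. Together, the two ranges give $\mathrm{Lip}(f_k)\le e^{4B+1}\rho(t_k)$. ∎

**Proof of Lemma 4.** Take $R=1$. For $k\le n$, we have $V(t_k)=\sum_{i\le k}h_i^2$. Cauchy–Schwarz and the bound $h_i\le at_k/k$ give

$$t_k^2/k\le V(t_k)\le at_k^2/k,\qquad\text{where}\quad t_k^2/k=t_k^g/n .$$

The levels above $1$ add $\sum_{k>n}(1/t_{k-1}-1/t_k)^2\le a/n$. This proves (8).

Let $b=m^{1/(1+S_N)}$. The unrounded times in (4) are $b^{-S_{j-1}}\ge1/m\ge t_1$, so rounding changes them by a factor of at most $2^a$. Since $S_j=1+gS_{j-1}$,

$$\frac{b^{-gS_{j-1}}}{m\,b^{-S_j}}=\frac bm,\qquad \sqrt{\frac{b^{-gS_{N-1}}}m}=\frac bm .$$

By (8), every term of $\mathcal E(nV/m)$ is at most $C_ab/m$.

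For the last claim, take $m=n$ and suppose every term of $\mathcal E(V)$ is smaller than $b/n$. We show by induction that $\bar\tau_j\ge b^{-S_{j-1}}$ for all $j\le N+1$. This holds for $j=1$. If it holds for some $j\le N$, then

$$V(\tau_j)\ge b^{1-S_j}/n\ge(b/n)^2 .$$

The minimum in term $j$ must therefore equal $V(\tau_j)/\tau_{j+1}$, which forces $\tau_{j+1}>b^{-S_j}$. This completes the induction and contradicts $\tau_{N+1}=0$. ∎
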